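# Finite Memory as Finite Covers: The Exact Memory–Value Frontier of Holonomy-Cover Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with too little memory for a Markov state must discard part of it, and the best value it can then earn is known in few models. We determine this value, for every memory size, in holonomy-cover decision processes, where each visible transition permutes a hidden mode. Suppose that no policy can prevent the accumulated permutation from mixing. Then the best $T$-step return of a randomized, time-varying controller with $m$ states is $Tv_m+O(m^3)$. Here $v_m$ is the best average reward obtainable by tracking a coset of a subgroup of index at most $m$ in the holonomy group. The implied constant depends only on mixing parameters, and the cubic order is attained. The least memory for optimal control is therefore a subgroup index, which can be exponentially smaller than the minimal Markov state. For fixed $m$, an optimal controller is computable in polynomial time. Under full coverage, a near-optimal one is learnable from a single passive trajectory, without resets or diagnostics. The proof rests on a stopping theorem for products in arbitrary finite groups, which also gives a nonabelian, lossless version of the optimality of linear sketches.

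## 1 Introduction

Control under partial observability is limited by what the agent can remember. Optimizing under a memory budget is hard in general. Even the memoryless problem is NP-hard (Littman 1994; Vlassis, Littman, and Barber 2012), and randomization or a clock can change what is achievable (Singh, Jaakkola, and Jordan 1994; Cover 1969). The *memory–value frontier*, the best value as a function of the number of memory states, is thus rarely known.

Zhang et al. (2026) introduced *holonomy-cover decision processes* (HCDPs) to study minimal memory. The visible dynamics of an HCDP are Markov, and every visible transition permutes a hidden layer. Their stable quotient is the coarsest abstraction of the layer that preserves rewards and updates. They show that exact control needs the whole quotient if its classes have pairwise disjoint sets of optimal actions, a hypothesis that allows at most one class per action. This leaves open how much memory control needs in general, and what can be achieved with less. They also leave open learning from passive data.

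Several other works approach the frontier. Kutay, Eryilmaz, and Shroff (2026) bound the loss of finite-memory controllers by counting information at each decision. Zhang and Li (2026) observe that coset partitions survive sequential updates, and find them in trained recurrent networks. In streaming, small-space algorithms can be replaced by linear sketches (Ganguly 2008; Li, Nguyen, and Woodruff 2014). The closest mathematical result is that of Hosseini, Lovett, and Yaroslavtsev (2019), who treat abelian groups of bounded exponent with a polynomial increase in the number of states. An exact frontier requires arbitrary groups and no increase. Appendix A gives a comparison.

We show that the knowledge of any $m$-state memory collapses onto a coset. After $O(m^3)$ mixing periods in expectation, an observer who knows more than the controller sees the accumulated permutation as *exactly* uniform on a coset of index at most $m$ (Theorem 3.2). From then on, the controller is a policy in an ordinary Markov decision process (MDP) on a cover with at most $m$ sheets. This gives the frontier (Theorem 4.2), with a sharp error term (Theorem 4.3).

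The contributions are:

- A coset stopping theorem for all finite groups, with a bound independent of the group.
- The exact frontier and the least memory for near-optimal control, with no separation hypothesis.
- Polynomial-time planning for fixed $m$, and passive learning that competes with all $m$-state controllers.

## 2 Preliminaries

This section fixes the model, the controllers, and the mixing hypothesis. The letter $C$ denotes absolute constants.

An HCDP has finite observation and action sets $\mathcal O,\mathcal A$, layers $[n]$, a kernel $P_O(o'\mid o,a)$, and mean rewards $R(o,i,a)\in[0,1]$. A feasible edge $e=(o,a,o')$ moves layer $i$ to $\sigma_e(i)$, where $\sigma_e\in S_n$. The process starts at $o_0$ with hidden layer $i_0\sim\rho$. We assume that the graph of feasible edges is strongly connected. Let $D$ be the diameter of the visible MDP: the maximum over $o,o'$ of the least expected time to steer from $o$ to $o'$.

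The *transport* of a walk is the ordered product of its permutations. Transports of closed walks at $o_0$ form the *holonomy group* $G$. Choose a path from $o_0$ to each $o$, empty for $o_0$ itself, and relabel the layers at $o$ so that this path has trivial transport. Appending a return path shows that every $\sigma_e$ then lies in $G$. If $g_t\in G$ is the transport of the first $t$ steps, the expected reward given the visible history is
$$\bar R(o_t,g_t,a_t),\qquad \bar R(o,g,a)=\sum_i\rho(i)R(o,gi,a).$$
A *coset of index $k$* is a set $bH$ with $H\le G$ and $[G:H]=k$. Its left and right translates are also cosets of index $k$.

An *$m$-state controller* has memory $M_t\in[m]$ and draws
$$a_t\sim\pi_t(\cdot\mid o_t,M_t),\qquad M_{t+1}\sim U_t(\cdot\mid M_t,o_t,a_t,o_{t+1}).$$
The kernels may depend on $t$ and on a random seed, neither of which counts as memory. As in Zhang et al. (2026), rewards are not controller inputs. Corollary 4.6 relaxes this. Let $V_T(m)$ be the supremum of the expected $T$-step return over these controllers.

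**Definition 2.1 (Scrambling).** An HCDP is $(L,\alpha)$-scrambling, with $L\ge1$ and $\alpha>0$, if from every observation and under every history-dependent policy, the endpoint $O$ and transport $X$ of the next $L$ steps satisfy
$$\sum_{o'}|G|\min_{g\in G}\mathbb P(O=o',X=g)\ge\alpha.$$

Given the outcome $(o',x)$ of such a block, call the block *fresh* with probability $\min_g\mathbb P(o',g)/\mathbb P(o',x)$, using an auxiliary coin. A block is fresh with probability at least $\alpha$. Given freshness and the endpoint, its transport is uniform on $G$.

An HCDP has *shared support* if neither the feasibility of $(o,a,o')$ nor $\sigma_{o,a,o'}$ depends on $a$. Actions may still change transition probabilities. Any HCDP acquires shared support under $\varepsilon$-greedy action noise, if the executed action is shown in the next observation.

**Lemma 2.2 (Shared support implies scrambling).** An HCDP with shared support is scrambling once $t\bmod p$ is added to the observation, for a suitable $p$. This does not change $V_T(m)$. If some self-loop has trivial transport, $p=1$ suffices.

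We use one standard fact (Puterman 1994; Bartlett and Tewari 2009).

**(F)** In a finite MDP with rewards in $[0,1]$ and diameter at most $\Delta$, the average-reward optimality equation has a solution with constant gain $v$ and bias of span at most $\Delta$. Hence every policy earns at most $Tv+\Delta$ in $T$ steps, and the greedy policy earns at least $Tv-\Delta$.

## 3 Coset structure of finite memory

This section isolates the group-theoretic core. Theorem 3.2 is the stopping theorem. Lemma 3.3 keeps a posterior uniform on a set, Lemma 3.4 makes this set grow until it is nearly invariant under a large subgroup, and Lemma 3.5 turns near-invariance into an exact coset. Corollary 3.6 is the streaming consequence. Throughout the section, $G$ is any finite group. All proofs are in Appendix B.

**Definition 3.1 (Transcript).** An $(m,\alpha)$-transcript is a finite-valued process $(X_j,Z_j)_{j\ge1}$, with $X_j\in G$, $Z_j=(W_j,M_j)$ and $M_j\in[m]$, such that:

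1. the law of $(X_j,Z_j)$ given all earlier pairs depends only on $Z_{<j}$;
2. given $Z_{<j}$, with probability at least $\alpha$ the variable $W_j$ takes a *fresh* value, meaning one conditional on which $X_j$ is uniform.

An observer learns $Z_j$ at stage $j$. It may then receive *hints*, which are randomized functions of $X_{\le j}$ and its current knowledge. Let $\mathcal F_j$ be its knowledge after these hints. By condition 1, the future is independent of $X_{\le j}$ given $\mathcal F_j$.

Let $d_k\ge1$ bound the diameter of every connected undirected Cayley graph of every subgroup of index at most $k$. For $k\ge m$, put
$$q=1-\frac m{k+1},\qquad K(m,k)=\frac Cq\,\min\{k^2,\ d_k^2\log^2(2k)\}.$$
In particular, $K(m,m)=O(m^3)$ for every group.

**Theorem 3.2 (Coset stopping).** For every $(m,\alpha)$-transcript and every $k\ge m$, there are hints, a stopping time $\theta$, and an $\mathcal F_\theta$-measurable coset of index at most $k$ such that, given $\mathcal F_\theta$, the product $X_\theta\cdots X_1$ is uniform on that coset. Moreover,
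$$\mathbb E\theta\le K(m,k)/\alpha.$$

That recentred products of independent group elements approach subgroup-invariant laws is classical (Csiszár 1966). Theorem 3.2 bounds both the index and the time, for adaptive transcripts.

For nonempty $S\subseteq G$, define
$$\beta(S)=\frac{|S|}{|G|},\qquad \varphi_S(x)=\frac{|xS\setminus S|}{|S|}.$$
Then $\varphi_S(x^{-1})=\varphi_S(x)$ and $\varphi_S(xy)\le\varphi_S(x)+\varphi_S(y)$. The average of $1-\varphi_S$ over $G$ is $\beta(S)$. Call $S$ *ripe* if $\varphi_S\le1/8$ on some subgroup of index at most $k$.

**Lemma 3.3 (Slicing).** Let $V$ be uniform on $S$, and let $X,X'$ have law $\mu$, all three independent. Put $\Phi=\mathbb E\,\varphi_S(X'^{-1}X)^2$. There is a hint $S'\subseteq G$, generated from $XV$, given which $XV$ is uniform on $S'$, and:

- (a) $\mathbb E\,\beta(S')^2\ge(1+2\Phi)\beta(S)^2$;
- (b) $\mathbb E\ln\beta(S')\ge\ln\beta(S)+\Phi/16$;
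- (c) $\mathbb E[1/\beta(S')]\le|G|\max\mu$.

The construction of $S'$ is the evolving-set coupling of Diaconis and Fill (1990) and Morris and Peres (2005). The sublevel sets of $\varphi_S$ are the symmetry sets of additive combinatorics (Tao and Vu 2006).

**Lemma 3.4 (Unripe sets move).** Let $X$ be uniform on $G$, let $M$ take values in $[m]$, and let $X'$ be a conditionally independent copy of $X$ given $M$. If $S$ is not ripe, then $\mathbb E\,\varphi_S(X'^{-1}X)^2\ge qr^2$ for a number $r$ satisfying
$$r\ge\frac1{8d_k}\qquad\text{and}\qquad r\ge\min\Big\{\frac3{16},\ \frac1{48(k+1)\beta(S)}\Big\}.$$

**Lemma 3.5 (Completion).** Let $Y,Y'$ be uniform on a ripe set $A$, and let $V$ be uniform on $S$, all three independent. Suppose $\mathbb E\,\varphi_S(Y'^{-1}Y)\le1/8$. Then there is a hint that, with probability at least $1/2$, names a coset of index at most $k$ on which $YV$ is conditionally uniform.

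**Corollary 3.6 (Optimality of coset sketches).** Players holding $x_1,\dots,x_J\in G$ each broadcast one of $m$ symbols, in order. A last player holding $x_{J+1}$ then answers. Suppose that on every input the answer is valid for $g=x_{J+1}\cdots x_1$ with probability at least $p$, and that
$$J\ge\lceil2K(m,k)\rceil\lceil\log_2(1/\delta)\rceil.$$
Then there are a random subgroup $H$ of index at most $k$ and a random decoder, chosen without knowledge of $g$, such that for every $g$ the decoder maps $gH$ to a valid answer with probability at least $p-\delta$.

Taking $k=m$ loses no states. Taking $k=2m$ costs one bit and needs $O(d_{2m}^2\log^2(2m))$ players for constant $\delta$. For soluble groups of bounded exponent, this is polynomial in $\log|G|$ and $\log m$, because such groups have polylogarithmic diameter (Eberhard et al. 2026).

## 4 The memory–value frontier

This section applies coset stopping to control. Theorem 4.2 identifies the frontier, and Theorem 4.3 shows that its error term is sharp. Corollary 4.4 gives the minimal memory, Proposition 4.5 separates it from the minimal Markov state, and Corollary 4.6 allows noisy reward feedback.

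**Definition 4.1 (Cover MDP).** For $H\le G$, the MDP $\mathsf M_H$ has states $\mathcal O\times G/H$. Observations follow $P_O$, edge $e$ sends $gH$ to $\sigma_egH$, and
$$R_H(o,gH,a)=\frac1{|H|}\sum_{h\in H}\bar R(o,gh,a).$$
Let $v(H)$ be its optimal gain, and put
$$v_m=\max\{v(H):[G:H]\le m\}.$$

**Theorem 4.2 (Exact frontier).** In an $(L,\alpha)$-scrambling HCDP, for all $T\ge1$ and $k\ge m\ge1$,
$$Tv_m-\frac{m(L+D)+L}{\alpha}\ \le\ V_T(m)\ \le\ Tv_k+\frac{k(L+D)+LK(m,k)}{\alpha}.$$
One deterministic stationary controller meets the lower bound for all $T$. In particular,
$$|V_T(m)-Tv_m|\le B_m:=\frac{C(Lm^3+Dm)}{\alpha}.$$
For every discount $\gamma<1$, the best $m$-state discounted return is within $B_m$ of $v_m/(1-\gamma)$.

Thus randomization, time dependence and approximate tracking together improve on the best cover by a bounded total reward.

A hypothesis such as scrambling is necessary. In the three-layer example of Zhang et al. (2026), actions determine all transports. From layer 1, a memoryless controller with a clock earns $2/3$ per step by repeating $a,b,b$, whereas $v_1=1/3$.

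**Theorem 4.3 (Sharpness).** Let $m\le k<2m$ and $0<\alpha\le1$. There is a $(2,\alpha)$-scrambling HCDP with $D\le(k+1)/\alpha$ in which, for every $T$,
$$V_T(m)\ge Tv_k+\frac1{80}\min\Big\{T,\ \frac{(k+1)^3}{\alpha(k+1-m)}\Big\}.$$

For large $T$, this matches Theorem 4.2 up to an absolute constant when $\alpha=1$. It also matches when $k=m$ and $\alpha\ge1/m$.

**Corollary 4.4 (Minimal control memory).** In a scrambling HCDP, the optimal gain with unlimited memory is $v^\star=v(\{1\})$. For $\varepsilon\ge0$, the least number of states that achieves long-run average reward at least $v^\star-\varepsilon$ is
$$\min\{[G:H]:\ v(H)\ge v^\star-\varepsilon\}.$$

For example, suppose that the task is to name the running product of uniform elements of $G$. The best long-run accuracy with $m$ states is the maximum of $1/|H|$ over subgroups of index at most $m$. The coset accuracy levels observed by Zhang and Li (2026) are therefore the only optimal levels under a state budget.

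The same formula applies to the odometry problem of Kutay, Eryilmaz, and Shroff (2026) on $\mathbb Z_n$, without erasures or later beacons. Their converse allows accuracy $m/n$. The true long-run value is $m'/n$, where $m'$ is the largest divisor of $n$ not exceeding $m$. For prime $n$ and $m<n$, this is chance.

**Proposition 4.5 (Optimal memory is not a state abstraction).** Let $N\ge5$ and $1\le s<N/2$. There is a scrambling HCDP with known initial layer such that:

1. the stable quotient has $\binom Ns$ classes at every observation;
2. every recursively updateable abstraction of the layer is, at each observation, constant or injective;
3. $v_m=s/N$ for $m<N$, and $v_m=1$ for $m\ge N$.

For $s$ near $N/2$, optimal control needs only logarithmically many states in the size of the stable quotient. Removing one of these states destroys the entire long-run benefit of memory.

**Corollary 4.6 (Noisy reward feedback).** Suppose that the HCDP is scrambling and $i_0$ is fixed. Let the memory update also see each reward, corrupted by independent Gaussian noise of variance $\nu^2\ge1$. Then every $m$-state controller has long-run average reward at most $v_m+2(B_m/\nu^2)^{1/3}$.

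## 5 Planning and passive learning

This section makes the frontier constructive. Theorem 5.1 computes an optimal cover from a model. Theorem 5.2 learns a near-optimal controller from a log, using coset stopping to control the estimation error.

**Theorem 5.1 (Planning).** For each fixed $m$, given a scrambling HCDP with rational data, one can compute in polynomial time both $v_m$ and an $m$-state controller with long-run average reward $v_m$.

**Theorem 5.2 (Passive learning).** Consider an unknown $(L,\alpha)$-scrambling HCDP with shared support and a fixed unknown initial layer. A stationary memoryless behavior policy gives every feasible edge stationary frequency at least $w>0$. Logged rewards lie in $[0,1]$ and have conditional mean $R(o_t,i_t,a_t)$. Let $\varepsilon,\delta\in(0,1)$. From one trajectory of length
$$T\ge\operatorname{poly}(m,\ L/\alpha,\ 1/w)\cdot\varepsilon^{-2}\log(2/\delta),$$
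a learner knowing only $\mathcal O,\mathcal A,m$ outputs an $m$-state controller whose long-run average reward is at least $v_m-\varepsilon$, with probability at least $1-\delta$.

The number of layers and the group enter only through $L/\alpha$, and no reward gap is needed. For $m=n$, the stabilizer of $i_0$ gives $v_m=v^\star$, so the learner competes with unlimited memory. The passive impossibility result of Zhang et al. (2026) does not apply, because its behavior policy never takes one of the actions. Our learner enumerates covers and is not computationally efficient.

## 6 Conclusion

In a scrambling HCDP, a budget of $m$ memory states has the long-run value of the best cover with at most $m$ sheets. The subgroups of the holonomy group determine the whole frontier, and the worst-case transient advantage of other memories is $\Theta(m^3)$. The parameter $L/\alpha$ can be large when the agent steers strongly. The frontier under informative reward feedback, and the computational complexity of passive learning, remain open here.

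## Appendix A. Positioning relative to prior work

| Work | Setting | Guarantee |
|---|---|---|
| Zhang et al. (2026) | HCDPs with pairwise decision separation | Exact control needs every reachable stable class |
| Kutay et al. (2026) | General POMDPs | Loss bounds from decision witnesses, tight for erasure-free odometry when the memory size divides the cycle length |
| Zhang and Li (2026) | Uniform group inputs | Limiting accuracy of order-blind predictors, and empirical coset stages |
| Hosseini et al. (2019) | Abelian groups of rank $d$ and exponent $e$ | With at least $10d\log e$ players, $m$ symbols give a sketch of index $m^{O(\log e)}$ |
| This paper | All finite groups, and scrambling HCDPs | With $O(m^3)$ players, $m$ symbols give index at most $m$, which yields the exact frontier |

For many abelian groups, Hosseini et al. need fewer players than Corollary 3.6, at the price of a larger sketch.

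## Appendix B. Proofs

### B.1 Proof of Lemma 2.2

Consider the graph on $\mathcal O\times G$ with edges $(o,g)\to(o',\sigma_eg)$. Every vertex is reachable from $(o_0,1)$. Every edge lies on a cycle, because transports of closed walks have finite order. So the graph is strongly connected. Let $p$ be its period, which is 1 if some self-loop has trivial transport.

For a sufficiently large multiple $L$ of $p$, any two vertices joined by a walk of length divisible by $p$ are joined by one of length exactly $L$.

Add $t\bmod p$ to the observation and keep the reachable pairs. They again form a strongly connected graph, whose closed walks have length divisible by $p$. So at any observation, each element of the new holonomy group is the transport of a closed walk of length $L$. By shared support, every policy follows the observations of this walk with probability at least $p_{\min}^L$, where $p_{\min}$ is the least positive transition probability. Take $\alpha=p_{\min}^L$. Controllers already know $t$, so $V_T(m)$ is unchanged. ∎

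### B.2 Proof of Lemma 3.3

Put $f(g)=\mathbb P(g\in XS)$, so that $\mathbb P(XV=g)=f(g)/|S|$. For $u\in(0,1)$, let $F_u=\{f>u\}$ and $\lambda(u)=|F_u|/|S|$. Then $\int\lambda=1$.

Draw $U$ uniformly from $(0,f(XV))$ and reveal $S'=F_U$. The pair $(XV,U)$ has density $\mathbf 1\{g\in F_u\}/|S|$. Hence $U$ has density $\lambda$, and given $S'$ the product $XV$ is uniform on $S'$.

For (c), note that
$$\mathbb E[1/\beta(S')]=|G|\max f/|S|\le|G|\max\mu.$$

For any $Q\subseteq G$, independence of $X$ and $X'$ gives
$$\begin{aligned}\mathbb E\,|Q\cap(XS\setminus X'S)|^2&=\sum_{g,h\in Q}\mathbb P(g,h\in XS)\,\mathbb P(g,h\notin X'S)\\&\le\sum_{g,h\in Q}\min\{f(g),f(h)\}\big(1-\max\{f(g),f(h)\}\big)\\&=\sum_{g,h\in Q}\big(\min\{f(g),f(h)\}-f(g)f(h)\big)\\&=\operatorname{Var}_u|Q\cap F_u|,\end{aligned}\tag{1}$$
where $u$ is uniform on $(0,1)$. Also $\varphi_S(X'^{-1}X)=|XS\setminus X'S|/|S|$.

For (a), take $Q=G$ to get $\Phi\le\int(\lambda-1)^2$. Then
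$$\frac{\mathbb E\,\beta(S')^2}{\beta(S)^2}=\int\lambda^3=1+\int(\lambda-1)^2(\lambda+2)\ge1+2\Phi.$$

For (b), let $Q$ be the largest $F_u$ with $\lambda(u)\le2$. The level sets are nested, so
$$\operatorname{Var}_u\frac{|Q\cap F_u|}{|S|}\le\int_{\lambda\le2}(\lambda-1)^2+\int_{\lambda>2}1,\qquad \mathbb E\frac{|XS\setminus Q|}{|S|}\le\int_{\lambda>2}\lambda.$$
Split $XS\setminus X'S$ into its parts inside and outside $Q$. Using (1) and $|XS\setminus Q|\le|S|$,
$$\Phi\le2\int_{\lambda\le2}(\lambda-1)^2+2\int_{\lambda>2}(1+\lambda).$$
The function $x\ln x-x+1$ is at least $(x-1)^2/4$ on $[0,2]$, and at least $(1+x)/8$ on $[2,\infty)$. Therefore
$$\Phi\le16\int\lambda\ln\lambda=16\,\mathbb E\ln\frac{\beta(S')}{\beta(S)}.\qquad∎$$

### B.3 Proof of Lemma 3.4

Write $\varphi=\varphi_S$ and $E_t=\{\varphi\le t\}$. Let $r$ be the least value of $\varphi$ with $\beta(E_r)>1/(k+1)$.

Given $M=z$, the law of $X$ is at most the uniform law divided by $\mathbb P(M=z)$. Summing over $z$ gives $\mathbb P(X'^{-1}X\in E)\le m|E|/|G|$ for every set $E$. The set $\{\varphi<r\}$ has density at most $1/(k+1)$. So $\varphi(X'^{-1}X)\ge r$ with probability at least $q$, which gives the second-moment bound.

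The subgroup generated by $E_r$ has index at most $k$. Since $S$ is not ripe, this subgroup contains some $h$ with $\varphi(h)>1/8$. Write $h$ as a product of at most $d_k$ elements of $E_r$. Subadditivity gives $r\ge1/(8d_k)$.

Now suppose $r\le3/16$. Along the partial products of $h$, the function $\varphi$ changes by at most $r$ per step. So for each integer $j$ with $0\le3jr\le1/8$, there is $y_j$ with $3jr\le\varphi(y_j)<3jr+r$.

On $y_jE_r$, the values of $\varphi$ lie in $[3jr-r,\,3jr+2r)$. These sets are therefore disjoint and contained in $E_{1/2}$, and there are at least $1/(24r)$ of them. Markov's inequality for $1-\varphi$ gives $\beta(E_{1/2})\le2\beta(S)$. Hence
$$\frac1{24r(k+1)}\le2\beta(S).\qquad∎$$

### B.4 Proof of Lemma 3.5

Let $H$ witness that $A$ is ripe. Reveal the coset $HY$, with a fixed representative $y$. Then reveal $(y^{-1}Hy)V$, with a fixed representative $v$. Write
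$$Y=h_1y,\qquad V=y^{-1}h_2yv,\qquad YV=h_1h_2yv.$$
Given these hints, $h_1$ and $h_2$ are independent and uniform on known subsets of $H$. Let $p_1,p_2$ be the densities of these subsets in $H$.

Every element of $H$ has at least $(p_1+p_2-1)|H|$ representations as $h_1h_2$. So it has conditional probability at least $\kappa/|H|$, where $\kappa=(p_1+p_2-1)_+$. When $h_1h_2=h$, announce success with probability
$$\frac{\kappa}{|H|\,\mathbb P(h_1h_2=h\mid\text{hints})}.$$
Success has conditional probability $\kappa$. Given success, $YV$ is uniform on $Hyv$.

It remains to bound $\mathbb E\kappa$. Let $u$ be uniform on $H$ and independent of everything else. Then
$$\mathbb Ep_1=1-\mathbb E\,\varphi_A(u)\ge\tfrac78,\qquad \mathbb Ep_2=1-\mathbb E\,\varphi_S(Y^{-1}uY).$$
The laws of $uY$ and $Y$ differ by at most $1/8$ in total variation, and $0\le\varphi_S\le1$. Thus
$$\mathbb E\,\varphi_S(Y^{-1}uY)\le\mathbb E\,\varphi_S(Y^{-1}Y')+\mathbb E\,\varphi_S(Y'^{-1}uY)\le\tfrac18+\tfrac28.$$
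So $\mathbb E\kappa\ge\frac78+\frac58-1=\frac12$. ∎

### B.5 Proof of Theorem 3.2

If $|G|\le k$, take $\theta=0$. Otherwise, singletons are not ripe.

**The hints.** We maintain the following invariant. Given the observer's knowledge, the running product is $YV$, where $Y,V$ are independent and uniform on known sets $A,S$. Initially $S=\{1\}$.

The process runs in rounds, each starting with $A=\{1\}$. At stage $j$, given the earlier knowledge and $Z_j$, the element $X_j$ is independent of $(Y,V)$, and the law of $(Y,V)$ is unchanged. Apply Lemma 3.3 to $X_jY$. Replace $Y$ by $X_jY$, and $A$ by the revealed set $A'$. This hint does not involve $V$, so the invariant persists.

The round ends when $A$ is ripe. With $Y'$ an independent copy of $Y$, do one of the following.

- *Merge*, if $\mathbb E\,\varphi_S(Y'^{-1}Y)>1/8$. Apply Lemma 3.3 to $YV$. Replace $V$ by $YV$, and $S$ by the revealed set $S'$.
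- *Attempt*, otherwise. Apply Lemma 3.5 and stop on success. On failure, reveal $YV$, make it the new $V$, and let $S$ be that singleton.

Let $\theta$ be the stage at which success occurs. The uniformity claim holds by construction, so it remains to bound $\mathbb E\theta$. Expectations below are conditional on the current knowledge.

**First bound.** By Lemma 3.3(a), $\beta(A)^2$ does not decrease in expectation, whatever the value of $Z_j$. Condition on a fresh value of $W_j$. Given $M_j=z$, the law $\mu$ of $X_j$ satisfies $|G|\max\mu\le1/\mathbb P(M_j=z)$. Lemma 3.3(c) therefore gives
$$\mathbb E[1/\beta(A')]\le m.\tag{2}$$
There are two cases.

- If $\beta(A)\le1/(2(k+1))$, then (2) and Jensen's inequality give $\mathbb E\,\beta(A')^2\ge1/m^2$. The expected increase of $\beta(A)^2$ is at least $3/(4(k+1)^2)$.
- Otherwise, Lemma 3.4 gives $r\beta(A)\ge1/(48(k+1))$. By Lemma 3.3(a), the expected increase is at least $2qr^2\beta(A)^2\ge q/(1152(k+1)^2)$.

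So each stage raises $\beta(A)^2$ in expectation by at least $1/\Lambda$, where $\Lambda=1152(k+1)^2/(\alpha q)$. By optional stopping, each round ends almost surely, and its expected length is at most $\Lambda\,\mathbb E\,\beta(A_{\rm end})^2$.

Define $\Psi=\beta(S)^2$ between rounds, and $\Psi=3$ after success. At a merge, $\Phi\ge1/64$. Lemma 3.3(a) and (c), with Jensen's inequality, give
$$\mathbb E\,\beta(S')^2\ge\max\Big\{\tfrac{33}{32}\beta(S)^2,\ \beta(A_{\rm end})^2\Big\}.$$
So a merge raises $\Psi$ in expectation by at least $\beta(A_{\rm end})^2/33$. An attempt raises it in expectation by at least $3/2-1$, which is larger.

Since $0\le\Psi\le3$, the expected sum of $\beta(A_{\rm end})^2$ over all rounds is at most 99. Hence $\mathbb E\theta\le99\Lambda$.

**Second bound.** A round waits at most $1/\alpha$ stages in expectation for its first fresh value. After that stage, (2) gives $\mathbb E\ln(1/\beta(A))\le\ln m$. By Lemmas 3.3(b) and 3.4, every later stage of the round raises $\ln\beta(A)$ in expectation by at least $\alpha q/(1024d_k^2)$. Since $\ln\beta(A)\le0$, each round has expected length at most
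$$\frac1\alpha\Big(1+\frac{1024\,d_k^2\ln m}q\Big).$$

Averaging $1-\varphi_A$ over $G$ shows that a ripe set has $\beta(A)\ge7/(8k)$. So after the first merge following the start or a failed attempt, Lemma 3.3(c) gives $\mathbb E\ln(1/\beta(S))\le\ln(2k)$. By Lemma 3.3(b), each further merge raises $\ln\beta(S)$ in expectation by at least $1/1024$.

Thus each attempt is reached within $2+1024\ln(2k)$ rounds in expectation, and the expected number of attempts is at most 2. These bounds hold given any past, so they multiply. We obtain $\mathbb E\theta\le Cd_k^2\log^2(2k)/(\alpha q)$. ∎

### B.6 Proof of Corollary 3.6

We use the input distribution of Hosseini, Lovett, and Yaroslavtsev (2019). Give the first $J$ players independent uniform elements $X_j$, and give the last player $g(X_J\cdots X_1)^{-1}$. Conditional on shared coins, the first $J$ inputs and messages begin an $(m,1)$-transcript.

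Apply Theorem 3.2. After every $\lceil2K(m,k)\rceil$ stages without success, reveal the product and restart. By Markov's inequality, $\theta\le J$ with probability at least $1-\delta$.

On this event, also reveal the inputs and messages of stages $\theta+1,\dots,J$. Then $X_J\cdots X_1$ is uniform on a known coset $bH$. None of the revealed data involves $g$, and we take these data as the description of the decoder. The last input is conditionally uniform on $gHb^{-1}$. The decoder samples it from $gH$ and simulates the last player. ∎

### B.7 Proof of Theorem 4.2

**Diameter of a cover.** Let $[G:H]\le k$. To reach $(o,c)$ in $\mathsf M_H$, play any block of $L$ steps and then steer to $o$ using only the current observation. This takes at most $L+D$ steps in expectation. If the block is fresh, the coset on arrival is uniform. So each trial succeeds with probability at least $\alpha/k$, and $\mathsf M_H$ has diameter at most $\Delta_k=k(L+D)/\alpha$.

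**Upper bound.** Fix the controller's seed and initial memory, and divide time into blocks of length $L$. Let $X_j$ be the transport of block $j$. Let $W_j$ record its endpoint and whether it is fresh, and let the message be the memory at its end. The process $(o_t,M_t)$ is a time-inhomogeneous Markov chain, so these variables form an $(m,\alpha)$-transcript.

Theorem 3.2 gives a stopping time $\theta$ and a coset $bH$. Given $\mathcal F_\theta$, the element $g_{L\theta}$ is uniform on $bH$ and independent of all later observations and actions. Let $x$ be the transport from time $L\theta$ to time $t$. Given $\mathcal F_\theta$ and the later trajectory, the expected reward at time $t$ is then $R_H(o_t,xbH,a_t)$.

So the continuation earns the return of some history-dependent policy in $\mathsf M_H$. By (F), this is at most $Tv_k+\Delta_k$. The earlier steps earn at most $L\,\mathbb E\theta$, which proves the upper bound. Translates of cosets are cosets, so the same argument works from any fixed observation, memory state and accumulated transport.

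**Lower bound.** Let $H$ attain $v_m$. Store $g_tH$ and follow the greedy policy of $\mathsf M_H$. By (F), the expected sum of $R_H$ is at least $Tv_m-\Delta_m$.

At the end of the first fresh block, $g_t$ is uniform on $G$ given the time and the observation. It is therefore uniform on the stored coset given the memory as well. Later observations and actions depend on the past only through the observation and the memory. So from then on, $\bar R$ and $R_H$ have the same expectation. This block ends by expected time $L/\alpha$, which bounds the total discrepancy.

**Discounting.** A controller with $T$-step returns $J_T$ has discounted return $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}J_T$. The weights sum to 1 and give $T$ the mean $1/(1-\gamma)$. Average the two bounds with these weights. ∎

### B.8 Proof of Theorem 4.3

Let $n=k+1$, and identify observations, actions and layers with $\mathbb Z_n$. Start at $o_0=i_0=0$. With probability $\alpha$ the next observation is uniform, and otherwise it is 0. Entering $o'$ adds $o'$ to the layer. Set
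$$R(o,i,a)=\tfrac12+\tfrac12\cos\big(2\pi(i-a)/n\big).$$
Here $G=\mathbb Z_n$ and $D\le n/\alpha$. In a block of two steps, the first increment is uniform with probability $\alpha$, independently of the endpoint. So the process is $(2,\alpha)$-scrambling. Every subgroup of index at most $k$ is nontrivial, and the cosine averages to zero on its cosets. Hence $v_k=1/2$.

Let $\Omega=\{1,3,\dots,2(n-m)-1\}$. Since $n\le2m$, no two of these residues are adjacent, and $0\notin\Omega$. The controller stores an estimate in $\mathbb Z_n\setminus\Omega$, initially 0, and plays it. It adds each observed increment to the estimate. If the result lies in $\Omega$, it moves by $\pm1$ using a fair coin.

At each step a correction occurs with probability $p=\alpha(n-m)/n\le1/2$, independently of the past. The expected cosine at time $t$ is therefore $(1-\xi)^t$, where
$$\xi=p\big(1-\cos(2\pi/n)\big)\le\min\{1,\ 2\pi^2\alpha(n-m)/n^3\}.$$
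The return exceeds $T/2$ by $\frac12\sum_{t<T}(1-\xi)^t\ge\frac14\min\{T,1/\xi\}$. Finally, $8\pi^2<80$. ∎

### B.9 Proof of Corollary 4.4

The pair $(o_t,g_t)$ is computable from the history and is the state of $\mathsf M_{\{1\}}$. This identifies $v^\star$. Dividing the bounds of Theorem 4.2 by $T$ shows that the best long-run average with $m$ states is $v_m$, and that it is attained. ∎

### B.10 Proof of Proposition 4.5

Let the layers be the $s$-subsets of $[N]$. Start at observation $(1,1)$. Each later observation is an independent uniform pair in $[N]^2$, and the transport swaps its two entries. An action names a point and earns 1 if the point belongs to the current subset. Then $G=S_N$, and Lemma 2.2 applies with $p=1$.

Distinct subsets have distinct reward vectors, which proves part 1.

An abstraction $(q_o)$ is recursively updateable if $q_{o'}(\sigma_ei)$ is a function of $e$ and $q_o(i)$. The partition induced by $q_o$ is then preserved by all closed walks at $o$. The action of $S_N$ on $s$-subsets is primitive for $s<N/2$ (Dixon and Mortimer 1996), which proves part 2.

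For $N\ge5$, the only subgroups of index below $N$ are $S_N$ and $A_N$. Both are transitive on $s$-subsets, so both have value $s/N$. Tracking one member of the initial subset uses $N$ states and always earns 1. ∎

### B.11 Proof of Corollary 4.6

Condition on the observation, memory and transport at the start of an interval of $\ell$ steps. On this interval, replace each reward signal by $1/2$ plus noise. The result is an ordinary controller, which earns at most $\ell v_m+B_m$ by B.7.

The replacement changes the trajectory law by relative entropy at most $\ell/(8\nu^2)$. By Pinsker's inequality, the total variation distance is at most $\sqrt\ell/(4\nu)$. So the original average reward is at most $v_m+B_m/\ell+\sqrt\ell/(4\nu)$. Take $\ell=\lceil(B_m\nu)^{2/3}\rceil$. ∎

### B.12 Proof of Theorem 5.1

The relabeled edge permutations generate $G$. Call a subset of a $G$-orbit $\Omega\subseteq[n]$ *small* if it has at most $m$ translates.

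**Listing small sets.** The membership patterns in the translates of a small set form a $G$-invariant partition of $\Omega$ with at most $2^m$ parts. The set is a union of these parts.

Start from the discrete partition of $\Omega$. While there are more than $2^m$ parts, pick $2^m+1$ of them and branch over which two to merge. After each merge, pass to the finest invariant coarsening, which is computable in polynomial time (Atkinson 1975).

Invariant partitions of an orbit have parts of equal size, so each step at least halves their number. The search thus has $n^{O(m)}$ leaves. By the pigeonhole principle, every invariant partition with at most $2^m$ parts is refined by some leaf. Testing all unions of parts at all leaves lists every small set.

**Listing covers.** Let $[G:H]\le m$. Each $H$-orbit on $[n]$ is small. Let $\bar H\ge H$ be the intersection of the setwise stabilizers of these orbits. The groups $H$ and $\bar H$ have the same orbits. So the projection $\mathsf M_H\to\mathsf M_{\bar H}$ preserves rewards and transitions, and $v(H)=v(\bar H)$.

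Each proper intersection at least doubles the index. Hence $\bar H$ is the stabilizer of a tuple of at most $\log_2m$ small sets.

Enumerate these tuples, and keep those whose $G$-orbit has at most $m$ elements. The orbit of a tuple is the coset space of its stabilizer. The orbits of $G$ on the product of this space with $[n]$ give the sets $g\bar Hi$, and so the rewards of the cover. Solve each cover MDP by linear programming (Puterman 1994), and return the best. By the lower-bound argument in B.7, the resulting controller has the same gain in the HCDP. ∎

### B.13 Proof of Theorem 5.2

There are at most $1/w$ feasible edges. A *candidate* $\psi$ assigns a permutation of $[m]$ to each feasible pair $(o,o')$. It defines a memory $c_t$, with $c_0=1$, that can be computed from the log. There are at most $(m!)^{1/w}$ candidates. One of them implements an optimal cover, with unused memory states left fixed.

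For each candidate, the learner fits an empirical MDP on the reachable pairs $(o,c)$. It outputs the candidate with the largest empirical gain, together with its greedy policy.

**Each candidate defines an MDP.** Consider the triples $(o,c,g)$ reachable from $(o_0,1,1)$. As in B.1, they form a strongly connected graph. By shared support, every stationary policy on $(o,c)$ induces an irreducible chain on this graph.

Let $H_\psi$ be the group of transports of closed walks at $o_0$ that fix memory state 1. It acts on reachable triples by right multiplication, and this action commutes with the dynamics. It is also transitive on the triples above each $(o,c)$. Indeed, let $x$ be the transport of a return walk from $(o,c)$ to $(o_0,1)$. For two such triples, $xg$ and $xg'$ lie in $H_\psi$, so $g^{-1}g'\in H_\psi$.

The unique stationary law is therefore uniform above each $(o,c)$, whatever the policy. Let $\mathsf M_\psi$ be the MDP on pairs whose reward is the corresponding average of $\bar R$. Every stationary policy has the same gain in $\mathsf M_\psi$ as in the HCDP.

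**Hitting times.** Extend the behavior chain by permutations of at most $\ell$ points, and restrict to a reachable component. The stationary law is uniform above each observation, so every possible transition has frequency at least $w/\ell$. By Wald's identity applied to excursions from a state, a transition of frequency $f$ out of that state is taken within expected time $1/f$. A shortest path has at most $\ell/w$ steps. So all expected hitting times are at most $\ell^2/w^2$.

In particular, $\mathsf M_\psi$ has diameter at most $\Delta=m^2/w^2$.

**Concentration.** Let $f$ be a $[0,1]$-valued function of the triple, with stationary mean $\bar f$ under the behavior policy. Start from any reachable triple, and apply Theorem 3.2 to the memory $c_t$ with $k=m$, as in B.7.

After time $L\theta$, we may replace $f$ by its average over a coset of index at most $m$, without changing its expectation. The averaged function lives on a permutation extension with at most $m^2$ points per observation. Its long-run mean is still $\bar f$, because the chain on triples is irreducible. Applying (F) to this extension gives, for every $t$,
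$$\Big|\mathbb E\sum_{s<t}\big(f(o_s,c_s,g_s)-\bar f\big)\Big|\le B:=\frac{LK(m,m)}\alpha+\frac{m^4}{w^2}.$$
Let $P$ be the kernel of the chain on triples. A Cesàro limit of these expected sums solves $u-Pu=f-\bar f$, with $|u|\le B$.

Consider a logged statistic in $[0,1]$ whose conditional mean is $f(o_t,c_t,g_t)$. Its centered sum is a martingale with increments at most $2B+1$ in absolute value, plus a boundary term at most $2B$. For each candidate and each cell $(o,c,a)$, apply Azuma's inequality to:

- the indicator of the cell;
- this indicator times the logged reward;
- this indicator times the indicator of each next observation.

By a union bound, with probability at least $1-\delta$, all empirical means are within $\eta\in(0,1)$ of their stationary means once
$$T\ge CB^2\eta^{-2}\Big(\frac{m\log(2m)}w+\log\frac2\delta\Big).$$

**Planning error.** Take $\eta=\varepsilon w^4/(20m^3)$. Then every feasible edge appears in the log, so the learner knows the set of candidates. Every cell has stationary mass at least $w/m$. So each estimated reward, and each estimated transition row in $\ell_1$, has error at most
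$$\zeta=\frac{4\eta m}{w^2}=\frac\varepsilon{5\Delta}.$$

Twice a true optimal hitting-time function satisfies the hitting-time inequality for the empirical kernel, because $\zeta\Delta\le1/2$. So each empirical MDP has diameter at most $2\Delta$.

Inserting the true bias into the empirical Bellman equation shows that the optimal cover has empirical gain at least $v_m-\zeta(1+\Delta)$. Inserting the empirical bias into the true Bellman equation shows that the output loses at most $\zeta(1+2\Delta)$ relative to its empirical gain. Its true gain is therefore at least $v_m-5\zeta\Delta=v_m-\varepsilon$. ∎
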